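# PRESERVED SCALE UPDATES, VANISHING CELLS: A COLLAPSE THRESHOLD FOR POSITION-AWARE ROPE PRECONDITIONING

Claude

*Autonomous unpublished manuscript*

## ABSTRACT

Position-Aware Preconditioning (PA) slows the turning of each two-dimensional query/key parameter cell by a factor $p$ and passes the base optimizer's scale update through. We ask whether it therefore leaves the magnitudes of the cells alone. In noise-dominated training with weight decay and a small constant learning rate, it does not. Cells converge to zero almost surely, even when the loss pulls them away from zero, and their lifetime has a sharp transition at $p(\tau-1)=1$, where $\tau$ is the autocorrelation time of the base optimizer. Below the threshold, a cell survives for a constant number of weight-decay times, however small the numerical radius floor is. Above it, the lifetime grows as a power of the inverse floor, and we determine the exponent. The threshold is the same for a broad class of radius safeguards. On a flat loss we also obtain the limiting law of the radius, which switches from absorption to reflection at the threshold. In this regime, PA acts as a frequency-selective pruning rule.

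## 1 INTRODUCTION

Rotary positional embeddings (RoPE) divide query and key coordinates into pairs, each with its own frequency (Su et al., 2021). The weights feeding a pair form two-dimensional *cells*. Position-Aware Preconditioning (Anonymous, 2026) splits a proposed cell update into a change of length and a turn. It keeps the former and multiplies the latter by $p_i=(1+\kappa S_i)^{-1}$, where $S_i$ is the positional sensitivity of pair $i$. Its convergence theorems take a positive lower bound on cell lengths as a hypothesis, and its implementation handles short cells with a numerical floor.

Keeping the scale component of each update does not mean keeping the scale that training produces. A freely turning cell aligns with recent updates. With momentum, the next updates point the same way and lengthen it. A cell that can barely turn loses this outward push. This raises a question specific to PA: *how much must a cell be allowed to turn in order to stay away from zero?*

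The answer has two parts. We must determine how turning affects the radius, and then whether a cell that approaches zero comes back. The second part appears to depend on the safeguard used near zero. We show that the boundary between the two outcomes does not.

**Contribution.** We analyze the discrete PA update, including its finite map, radius floor and weight decay, when the gradient is dominated by isotropic noise.

First, we compute the effective radial dynamics. Let $\tau$ be the integrated autocorrelation time of the base proposals. Away from the floor, a PA cell moves like the radius of a diffusion in dimension $1+p(1-1/\tau)$, whereas an additively updated cell has dimension two. Our estimate remains valid inside the floor and across its kink.

Second, we determine how long a cell survives. With learning rate $\eta$, weight decay $\omega$ and squared-radius floor $\varepsilon$, the expected total number of steps spent outside the floor is

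$$\frac1{\eta\omega}\Big(\frac{\eta}{\varepsilon\omega}\Big)^{\max\{\gamma,0\}+o(1)},\qquad \gamma=\frac{p(\tau-1)-1}{\tau}, \tag{1}$$

as $\eta^2/\varepsilon\to0$ and $\varepsilon\omega/\eta\to0$. For $\gamma<0$ it is $\Theta(1/(\eta\omega))$. The result holds for every loss whose gradient is suitably small relative to the noise.

Third, we identify the limiting process on a flat loss. Cells reach zero on both sides of the threshold. They are absorbed when $\gamma<0$, with an explicit survival curve, and reflected when $\gamma>0$.

Finally, for momentum SGD we show that collapse persists when the step is any fixed multiple of the floor radius.

### 1.1 Related Work

**Weight magnitudes and directions.** Heo et al. (2021), Kosson et al. (2024) and Wen et al. (2026) explain how perpendicular steps, momentum and weight decay determine the norm of a weight vector or matrix. The outward effects discussed in Sec. 3 are familiar from that work. Hägele et al. (2026) and Xu et al. (2026) update magnitudes and directions separately. The latter analysis, like that of Anonymous (2026), concerns the regime in which the radius safeguard is inactive. PA applies the split in two dimensions, where the radius fluctuates enough to make the safeguard decisive.

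**Collapse under gradient noise.** The closest phenomenon is the stochastic collapse of Chen et al. (2023); see also Ziyin et al. (2022). There, SGD is attracted to an invariant set on which the transverse gradient and noise vanish, under a local condition comparing curvature with noise. Here neither needs to vanish at zero. The optimizer creates the invariant set, and we obtain global convergence to it with matching lifetime exponents. Our threshold also depends on momentum at arbitrarily small learning rates, in contrast to the leading-order equivalence of SGD with and without momentum (Wang et al., 2023).

**Diffusion limits.** Givon & Kupferman (2004) and Gottwald & Melbourne (2013) show that correlated discrete noise produces a drift that is neither Itô nor Stratonovich. Our drift is of this type. Those limit theorems concern fixed coefficients and finite rescaled times, whereas we need infinite-horizon bounds as the coefficients become singular. Pilipenko & Prykhodko (2016) study Bessel limits of white-noise equations with regularized singular drift. Our proofs combine scale functions with the perturbed test function method (Kushner, 1984).

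## 2 THE SAFEGUARDED UPDATE UNDER NOISY PROPOSALS

We follow one cell and allow all other parameters to influence it through its gradient.

**The update.** For a cell $\mathbf w_t\in\mathbb R^2\setminus\{0\}$, let $r_t=\|\mathbf w_t\|$ and $\mathbf e_r=\mathbf w_t/r_t$. Write $\mathbf R(\phi)$ for planar rotation and set $\mathbf e_\phi=\mathbf R(\pi/2)\mathbf e_r$. Fix $p\in(0,1]$ and $\eta,\omega,\varepsilon>0$. Given a base increment $\eta\mathbf d_t$, the implemented rule (Anonymous, 2026, Eqs. C.4–C.5) is

$$\mathbf w_{t+1}=(1+s_t)\mathbf R(\phi_t)\mathbf w_t-\eta\omega\mathbf w_t,\qquad (s_t,\phi_t)=\frac{\eta\,\mu(r_t/\sqrt\varepsilon)}{r_t}\big(\langle\mathbf d_t,\mathbf e_r\rangle,\;p\langle\mathbf d_t,\mathbf e_\phi\rangle\big), \tag{2}$$

with $\mu(x)=\min\{x^2,1\}$. A zero cell stays zero. We allow more general safeguards.

**Assumption 2.1 (Safeguard of order $a$).** The function $\mu:(0,\infty)\to(0,1]$ is locally Lipschitz, tends to one at infinity, and lies within constant factors of $\min\{x,1\}^a$ for some $a\ge1$. Its logarithmic slope $q(x)=x\mu'(x)/\mu(x)$ is essentially bounded, with limits $a$ at zero and $0$ at infinity.

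The implemented floor has order two, as does the denominator $r^2+\varepsilon$. Replacing $\max\{r^2,\varepsilon\}$ by $r\max\{r,\sqrt\varepsilon\}$ gives order one. The condition $a\ge1$ is what keeps $s_t$ and $\phi_t$ bounded near zero.

**Natural units.** From now on, lengths are measured in units of $\sqrt{\eta/\omega}$, the scale at which noise balances decay. Define

$$h=\sqrt{\eta\omega},\qquad \rho=\sqrt{\varepsilon\omega/\eta},\qquad m(r)=\mu(r/\rho),\qquad \ell(r)=m(r)/r .$$

In Eq. (2), the decay coefficient becomes $h^2$ and the prefactor becomes $h\ell(r_t)$. The floor radius is $\rho$, and $h/\rho=\eta/\sqrt\varepsilon$. The initial radius $r_0>0$ is fixed in these units.

**The proposals.** Let $\mathcal F_t$ be the history before step $t$, and let $\mathbb E_t$ denote conditional expectation given it.

**Assumption 2.2 (Noise-dominated proposals).** We have $\mathbf d_t=\boldsymbol\xi_t+h\mathbf g_t$, with both terms $\mathcal F_{t+1}$-measurable, $\|\boldsymbol\xi_t\|\le D$ and $\|\mathbf g_t\|\le G$. There are $\vartheta\in(0,1)$ and scalars $b_k$ such that, for all $t,j,k\ge0$,

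$$\|\mathbb E_t\boldsymbol\xi_{t+j}\|\le D\vartheta^j,\qquad \big\|\mathbb E_t[\boldsymbol\xi_{t+j+k}\boldsymbol\xi_{t+j}^\top]-b_k\mathbf I\big\|\le D\vartheta^j . \tag{3}$$

Moreover, $b_0>0$ and $b_+:=\sum_{k\ge1}b_k\ge0$. None of these constants depends on $h$ or $\rho$.

The signal $\mathbf g_t$ may depend arbitrarily on the training history. A signal of size $h$ is not negligible, since over $h^{-2}$ steps it moves a cell as far as noise or decay does. Set

$$\sigma^2=b_0+2b_+,\qquad \tau=\sigma^2/b_0,\qquad \chi=1-1/\tau,\qquad \gamma=\chi(1+p)-1 .$$

This $\gamma$ is the exponent in Eq. (1).

**Proposition 2.3 (Standard base optimizers).** *Suppose the stochastic gradient of a projection matrix is $\nabla f(\mathbf W_t)+\mathbf N_t$, where $\|\nabla f\|\le G_0h$ and the entries of all $\mathbf N_t$ are i.i.d. with a fixed bounded, symmetric, nonzero law. Then momentum SGD and AdamW satisfy Assumption 2.2. Muon with finitely many Newton–Schulz iterations satisfies it whenever $b_0>0$ and $b_+\ge0$. Here AdamW and Muon use fixed positive stabilizers in their denominators.*

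*For SGD with momentum $\beta$, $\tau=(1+\beta)/(1-\beta)$. The same formula holds for AdamW, with $\beta=\beta_1$, when the noise entries have constant magnitude.*

The proof is in Appendix A.1. Throughout, $c$, $C$ and the constants implicit in $\asymp$ and $O(\cdot)$ may depend on the fixed quantities, but never on $h$ or $\rho$.

## 3 HOW TURNING ENTERS THE RADIUS

We now address the first part of the question. The radius is not a Markov process, because the optimizer has memory. A small correction to any function of the radius removes that memory to leading order. Write

$$\zeta(r)=h(1+\ell(r)),\qquad \|V\|_r=\max_{1\le j\le3}\ \sup_{r/2\le u\le2r}u^j|V^{(j)}(u)| .$$

The slope $q$ may jump, so we compare it with $q_*(x)=a/(1+x)$ through

$$\Omega(x)=\operatorname*{ess\,sup}_{x/2\le y\le2x}|q(y)-q_*(x)| .$$

This function is bounded and tends to zero at both ends of $(0,\infty)$.

**Lemma 3.1 (Radial drift at every scale).** *There is a constant $C_0$ with the following property. For every $V\in C^3(0,\infty)$ there is an adapted process $Z_t$ such that, whenever $\zeta(r_t)\le1/C_0$, we have $r_t/2\le r_{t+1}\le2r_t$ and*

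$$|Z_t-V(r)|\le C_0h\ell\,\|V\|_r, \tag{4}$$

$$\big|h^{-2}\mathbb E_t[Z_{t+1}-Z_t]-\mathcal AV(r)\big|\le(C_0\Omega\ell^2+G\ell)\,|rV'|+C_0\zeta(1+\ell^2)\|V\|_r , \tag{5}$$

*where*

$$\mathcal AV=\frac{\sigma^2}{2}\ell^2\big[r^2V''+\chi(p+q_*)\,rV'\big]-rV' . \tag{6}$$

*Here $r=r_t$, and $q_*$ and $\Omega$ are evaluated at $r/\rho$.*

Appendix A.2 gives the proof. Far from the floor, Eq. (6) has outward drift $\chi p\,\sigma^2/(2r)$. An additive update would have $\sigma^2/(2r)$. Of that amount, a fraction $1-\chi$ comes from perpendicular steps lengthening the cell, and PA's exact rotation removes it. The remaining fraction $\chi$ comes from alignment with later proposals, and PA multiplies it by $p$.

**Why the safeguard drops out.** Define $r_*=\rho^{a/(a-1)}$ for $a>1$, and $r_*=0$ for $a=1$. Then

$$\ell(r)\asymp 1/r\quad(r\ge\rho),\qquad \ell(r)\asymp r^{a-1}/\rho^a\quad(r\le\rho). \tag{7}$$

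For $a>1$ we have $\ell(r_*)\asymp1$, and decay dominates the noise well below $r_*$. Informally, the resistance to moving inward, per unit of $\log r$, is the scale density

$$r^{1-\chi p}m(r)^{-\chi}=r^{-\gamma}\ell(r)^{-\chi}.$$

At $r_*$, the factor containing the safeguard is of order one. The barrier there is $r_*^{-\gamma}$, which diverges exactly when $\gamma>0$. The next section makes this precise.

## 4 THE COLLAPSE THRESHOLD

### 4.1 How Long a Cell Survives

Define the *lifetime* of a cell as its total number of steps outside the floor,

$$\mathcal T=\#\{t\ge0:r_t\ge\rho\}.$$

This counts every later recovery of a cell that has already entered the floor.

**Theorem 4.1 (Lifetime of a PA cell).** *Suppose Assumptions 2.1 and 2.2 hold, and fix $\delta>0$. There are $\nu_0,c,C>0$ such that the following statements hold whenever $\rho\le\nu_0$ and $h\le\nu_0\rho$.*

*(i) If $p(\tau-1)<1$, then $\mathbf w_t\to0$ almost surely and*

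$$c\le\eta\omega\,\mathbb E\mathcal T\le C .$$

*(ii) If $p(\tau-1)\ge1$ and $a>1$, then $\mathbf w_t\to0$ almost surely and*

$$c\,r_*^{-\gamma+\delta}\le\eta\omega\,\mathbb E\mathcal T\le C\,r_*^{-\gamma-\delta}.$$

*(iii) If $p(\tau-1)>1$ and $a=1$, then $\mathcal T=\infty$ almost surely.*

See Appendix B for the proof. The implemented floor has $r_*=\varepsilon\omega/\eta$, which gives Eq. (1).

Below the threshold, collapse takes only as long as weight decay needs to forget the initialization, and shrinking the floor does not change that order. Zero need not be a stationary point of the loss. For example, the theorem covers a Huber loss of slope $O(h)$ centered away from zero. There is no conflict with the guarantees of Anonymous (2026), which assume a radius bound and omit the floor and decay.

### 4.2 The Limiting Law of the Radius

On a flat loss, we can describe the whole trajectory. Let $B$ be a standard Brownian motion, let $Y$ be the unique nonnegative solution of

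$$dY_t=\big[(1+\chi p)\sigma^2-2Y_t\big]dt+2\sigma\sqrt{Y_t}\,dB_t,\qquad Y_0=r_0^2, \tag{8}$$

and let $T_0$ be its first zero.

**Theorem 4.2 (Absorption or reflection).** *Under Assumptions 2.1 and 2.2 with $G=0$, let $\rho\to0$ and $h/\rho\to0$. The process $t\mapsto r^2_{\lfloor t/h^2\rfloor}$ converges in law, on compact time intervals, to*

$$Y_{\min\{t,T_0\}}\quad\text{if }p(\tau-1)<1,\qquad\qquad Y_t\quad\text{if }p(\tau-1)>1 .$$

*If $\Xi$ is a Gamma variable with shape $(1-\chi p)/2$ and unit scale, then*

$$\mathbb P(T_0>t)=\mathbb P\Big(\Xi<\frac{r_0^2}{\sigma^2(e^{2t}-1)}\Big). \tag{9}$$

Appendix C proves this result. Neither limit involves $\mu$. Below the threshold, Eq. (9) is the limiting probability that a cell is still active after $t/(\eta\omega)$ steps, and it decays like $e^{-(1-\chi p)t}$. The base optimizer's planar Ornstein–Uhlenbeck limit has $2$ in place of $1+\chi p$ in Eq. (8) and never reaches zero.

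### 4.3 Steps Larger Than the Floor

The condition $h\le\nu_0\rho$ makes every relative update small. One might expect larger steps to carry a cell across the floor and prevent collapse. No fixed ratio of step size to floor radius does so.

**Proposition 4.3 (Collapse with overshooting).** *Consider momentum SGD in the setting of Proposition 2.3, with a noise density bounded below near zero. Let $a>1$, and fix any $\nu_1<\infty$. For sufficiently small $\rho$ and all $h\le\nu_1\rho$, part (i) of Theorem 4.1 holds, as do the almost-sure convergence and the upper bound in part (ii). The constants may depend on $\nu_1$.*

The proof is in Appendix D.

## 5 IMPLICATIONS FOR PA PROFILES

**Which pairs collapse first.** For $p_i=(1+\kappa S_i)^{-1}$, rapid collapse occurs when

$$\kappa S_i>\tau-2. \tag{10}$$

For the practical PA profile, replace $S_i$ by the squared frequency $\theta_i^2$. SGD with momentum below $1/3$ meets this condition at every pair, even with $p_i=1$.

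Momentum $0.9$ gives $\tau=19$ in the two cases computed in Proposition 2.3, so the critical multiplier is $1/18$. The LLaMA-style models of Anonymous (2026) have $\theta_i^2=10^{-(i-1)/4}$. At this value of $\tau$, their strengths $\kappa=35$ and $\kappa=70$ place the two and three fastest pairs below the threshold, respectively. The smallest multiplier of their PA-Log profile, $1/16$, lies just above it. The transition is gradual at a finite floor: $\gamma=1/152$ at $p=1/16$, compared with $17/19$ at $p=1$.

**Avoiding collapse.** By Theorem 4.1(iii), it suffices in this regime to use an order-one safeguard and keep $p_i>1/(\tau-1)$. Parts (i) and (ii) show that neither change suffices alone.

**Scope.** We assume a constant learning rate, weak signal and isotropic noise, and the constants deteriorate as $G$ grows. We do not treat $h/\rho\to\infty$, or the case $a=1$, $\gamma=0$. The reported peak AdamW learning rates are roughly ten times the floor radius, a regime for which our result covers only momentum SGD. We ran no experiments, so sparsity in trained PA models is a prediction. It can be tested by plotting cell radii by frequency in a checkpoint.

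## 6 CONCLUSION

Turning helps a RoPE cell maintain its length under noise. When PA reduces the turn multiplier below $1/(\tau-1)$, noise-dominated cells vanish within a constant number of weight-decay times. The safeguard affects the lifetime above this threshold but does not move the threshold. Correction strength and base momentum therefore jointly determine which frequencies retain their weights.

## A OPTIMIZER MEMORY AND THE RADIAL DRIFT

### A.1 Verifying the proposal assumption

*Proof of Proposition 2.3.* Let $\boldsymbol\xi_t$ be the cell's proposal when the optimizer is fed only $\mathbf N_0,\dots,\mathbf N_t$. On bounded sets, each proposal is a Lipschitz function of a geometrically weighted sum of gradients and, for AdamW, of their entrywise weighted root mean square. Both quantities are Lipschitz in the gradient history for the supremum norm, uniformly in $t$. Hence $\boldsymbol\xi_t$ is bounded and $\|\mathbf d_t-\boldsymbol\xi_t\|\le Gh$ for some $G$.

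Altering or deleting all but the last $j$ gradients changes a proposal by $O(\vartheta^j)$ for some $\vartheta<1$, bias corrections included. Replace the noise before time $t$ by an independent infinite past. This produces a stationary proposal sequence, independent of $\mathcal F_t$, whose value at time $t+j$ is within $O(\vartheta^j)$ of $\boldsymbol\xi_{t+j}$. It therefore suffices to compute the stationary moments.

Each optimizer commutes with negating or exchanging output coordinates of the projection, and these operations preserve the noise law. Negation shows that the cell's mean and off-diagonal covariances vanish. Exchange shows that the diagonal covariances agree. This proves Eq. (3).

For momentum SGD, $b_k=b_0\beta^k$. For AdamW, condition on all noise magnitudes. The denominators are then fixed, and the numerators are nonnegative combinations of independent signs, so $b_k\ge0$ and $b_0>0$. Constant magnitudes make the denominator constant, giving $b_k=b_0\beta_1^k$. □

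### A.2 Constructing the corrected process

*Proof of Lemma 3.1.* **Memory terms.** Define

$$\mathbf y_t=\sum_{j\ge0}\mathbb E_t\boldsymbol\xi_{t+j},\qquad \mathbf M_t=\sum_{j\ge0}\big(\mathbb E_t[\boldsymbol\xi_{t+j}\boldsymbol\xi_{t+j}^\top]-b_0\mathbf I\big),$$

$$\mathbf M_t^+=\sum_{j\ge0}\sum_{k\ge1}\big(\mathbb E_t[\boldsymbol\xi_{t+j+k}\boldsymbol\xi_{t+j}^\top]-b_k\mathbf I\big).$$

The first two are bounded by Eq. (3). Conditioning at time $t+j+1$ shows that the expectation in the last sum is $O(\vartheta^k)$. Letting $j\to\infty$ gives $b_k=O(\vartheta^k)$. Each summand is thus $O(\vartheta^{\max\{j,k\}})$, and $\mathbf M_t^+$ is bounded too. The tower property gives

$$\begin{aligned}
\mathbb E_t[\boldsymbol\xi_t+\mathbf y_{t+1}]&=\mathbf y_t,\\
\mathbb E_t[\boldsymbol\xi_t\boldsymbol\xi_t^\top+\mathbf M_{t+1}]&=\mathbf M_t+b_0\mathbf I,\\
\mathbb E_t[\mathbf y_{t+1}\boldsymbol\xi_t^\top+\mathbf M^+_{t+1}]&=\mathbf M^+_t+b_+\mathbf I .
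\end{aligned}\tag{A.1}$$

With $x=h\ell(r)$, define the following functions of the cell:

$$\mathbf F=mV'\mathbf e_r,\qquad \mathbf A=\tfrac12x^2r^2V''\,\mathbf e_r\mathbf e_r^\top,$$

$$\mathbf A^+=x^2\big[(r^2V''+q_*rV')\mathbf e_r\mathbf e_r^\top+p\,rV'\,\mathbf e_\phi\mathbf e_\phi^\top\big].$$

A subscript $t$ denotes evaluation at $\mathbf w_t$. Set

$$Z_t=V(r_t)+h\langle\mathbf F_t,\mathbf y_t\rangle+\operatorname{tr}(\mathbf A_t\mathbf M_t)+\operatorname{tr}(\mathbf A_t^+\mathbf M_t^+). \tag{A.2}$$

Since $hm=xr$, Eq. (4) follows.

**One step.** Let $u=\langle\boldsymbol\xi_t,\mathbf e_r\rangle$ and $v=\langle\boldsymbol\xi_t,\mathbf e_\phi\rangle$, and recall that $\zeta=h+x$. In complex notation, the update multiplies the cell by $e^{\mathrm i\phi_t}(1+s_t-h^2e^{-\mathrm i\phi_t})$. For small $\zeta$,

$$\frac{r_{t+1}}{r_t}=1+xu+hx\langle\mathbf g_t,\mathbf e_r\rangle-h^2+O(\zeta^3),\qquad \mathbf e_{r,t+1}=\mathbf e_r+pxv\,\mathbf e_\phi+O(\zeta^2).$$

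In particular, $r_{t+1}/r_t\in[1/2,2]$. Put $\mathcal E=\zeta^3\|V\|_r$. Taylor's theorem yields

$$V(r_{t+1})-V(r_t)=h\langle\mathbf F_t,\boldsymbol\xi_t\rangle+\boldsymbol\xi_t^\top\mathbf A_t\boldsymbol\xi_t+h^2\big(\ell\langle\mathbf g_t,\mathbf e_r\rangle-1\big)rV'+O(\mathcal E). \tag{A.3}$$

Next, $m(r_{t+1})/m(r_t)=(r_{t+1}/r_t)^{\bar q}=1+\bar qxu+O(\zeta^2)$, where $\bar q$ is an average of $q$ and $|\bar q-q_*|\le\Omega$. Expanding the three factors of $\mathbf F$ gives

$$h(\mathbf F_{t+1}-\mathbf F_t)=\mathbf A_t^+\boldsymbol\xi_t+O(\Omega x^2|rV'|)+O(\mathcal E). \tag{A.4}$$

During the step, $x^2$ changes by a relative amount $O(\zeta)$. The unit vectors and $q_*$ change by $O(\zeta)$, while $rV'$ and $r^2V''$ change by $O(\zeta\|V\|_r)$. Thus $\mathbf A$ and $\mathbf A^+$ change by $O(\mathcal E)$.

**Cancellation.** Take the conditional increment of Eq. (A.2). By the first identity in Eq. (A.1), the terms containing $\mathbf F$ sum to $h\,\mathbb E_t\langle\mathbf F_{t+1}-\mathbf F_t,\mathbf y_{t+1}\rangle$. Insert Eq. (A.4) and apply the other two identities. The result is

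$$\mathbb E_t[Z_{t+1}-Z_t]=b_0\operatorname{tr}\mathbf A_t+b_+\operatorname{tr}\mathbf A_t^++h^2\big(\ell\,\mathbb E_t\langle\mathbf g_t,\mathbf e_r\rangle-1\big)rV'+O(\Omega x^2|rV'|+\mathcal E).$$

The two traces sum to $\frac12\sigma^2x^2[r^2V''+\chi(p+q_*)rV']$, because $2b_+=\chi\sigma^2$. Finally, $\zeta^2\le2h^2(1+\ell^2)$. No implicit constant depends on $V$, so Eq. (5) follows. □

## B LIFETIME BOUNDS

Decreasing $\delta$ only strengthens Theorem 4.1. We therefore assume $\delta<1-\chi p$, and also $\delta<|\gamma|$ when $\gamma\ne0$. Put $\alpha=1-\chi p-\delta\in(0,1)$.

We use two consequences of Eq. (7). First, $\ell\ge c$ for $r_*<r\le1$. Second, for any prescribed $L$ there is $K\ge1$ such that, whenever $\rho\le1/K$,

$$\ell(r)\ge L\qquad\text{for }Kr_*<r\le1/K. \tag{B.1}$$

### B.1 A global Lyapunov function

**Lemma B.1 (Strict decrease at all radii).** *Suppose $a>1$ or $\gamma<0$. For sufficiently small $\rho$, there is a function $V(r)=\int_0^rH(u)\,du/u$ with $|rH'/H|\le C$ and*

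$$H(r)\asymp r^{-\gamma-\delta}\ell(r)^{-\chi}\min\{1,r/r_*\}^{a+2}, \tag{B.2}$$

*where the last factor is omitted when $a=1$. There is also a constant $\zeta_0>0$ such that, whenever $\zeta(r_t)\le\zeta_0$, the corrected process of $V$ satisfies*

$$V(r_t/2)\le Z_t\le V(2r_t),\qquad \mathbb E_t[Z_{t+1}-Z_t]\le-ch^2\big(1+\ell(r_t)^2\big)H(r_t). \tag{B.3}$$

*Proof.* Choose a smooth function $k_+$ on $(0,\infty)$ that equals $\chi(p+a)+\delta$ near zero, equals $\chi p+\delta$ near infinity, and satisfies

$$k_+\ge\chi(p+q_*)+2C_0\Omega/\sigma^2+\delta/2 .$$

This is possible because $\Omega$ is bounded and vanishes at both ends.

Two further terms will absorb the signal. Choose $K$ from Eq. (B.1) with $L=8G/(\sigma^2\delta)$. Let $j_1\ge0$ be smooth and compactly supported in $(0,\infty)$, with $j_1\ge G^2/\sigma^2$ on $[1/K,2G+1]$. If $a>1$, use Eq. (7) to choose $x_0\in(0,1)$ such that

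$$G\ell+(a+2)\sigma^2\ell^2/2\le1/2\qquad\text{for }r\le x_0r_* .$$

Then choose a smooth $j_0\ge-(a+2)$ that equals $-(a+2)$ near zero, is at least $G^2/\sigma^2$ on $[x_0,K]$, is nonnegative beyond $K$, and vanishes near infinity. None of these choices depends on $h$ or $\rho$.

Set $j(r)=j_0(r/r_*)+j_1(r)$, omitting $j_0$ if $a=1$. At every radius,

$$G\ell-\tfrac12\sigma^2j\ell^2\le\tfrac12+\tfrac18\sigma^2\delta\ell^2. \tag{B.4}$$

Indeed, for $r\le x_0r_*$ this follows from the choice of $x_0$. On $[x_0r_*,Kr_*]$ and $[1/K,2G+1]$, it follows from $G\ell\le(1+G^2\ell^2)/2$. Between these intervals, use Eq. (B.1). For $r\ge2G+1$, use $\ell\le1/r$.

Let $k(r)=k_+(r/\rho)+j(r)$, and define $H$ by $H(1)=1$ and $rH'/H=1-k$. Apart from intervals of bounded logarithmic length, this slope is $\alpha$ above $\rho$, is $\alpha-\chi a$ between $r_*$ and $\rho$, and is $\alpha-\chi a+a+2>1$ below $r_*$. Integration gives Eq. (B.2). It also shows that $V$ is finite, since for $a=1$ the slope near zero is $-\gamma-\delta>0$.

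Both $k$ and $rk'$ are uniformly bounded. Hence $\|V\|_r\le CH(r)$, and both $V(2r)-V(r)$ and $V(r)-V(r/2)$ are at least $cH(r)$. The first claim in Eq. (B.3) now follows from Eq. (4). Since $rV'=H$ and $r^2V''=-kH$, Eqs. (5) and (B.4) give

$$h^{-2}\mathbb E_t[Z_{t+1}-Z_t]\le H\big[-\tfrac18\sigma^2\delta\ell^2-\tfrac12+C\zeta(1+\ell^2)\big].$$

Taking $\zeta_0$ small proves the second claim. □

For $r\ge\rho$, Eq. (B.2) gives $H\asymp r^\alpha$, and therefore

$$(1+\ell^2)H\ge c(r^\alpha+r^{\alpha-2})\ge c. \tag{B.5}$$

On $(r_*,1]$ it gives $H\le Cr^{-\gamma-\delta}$, and below $r_*$ it gives $H(r)\le CH(r_*)\,r/r_*$. Integrating, we obtain

$$V(2r_0)\le\begin{cases}C,&\gamma<0,\\ Cr_*^{-\gamma-\delta},&\gamma\ge0,\end{cases}\qquad V(u)\le Cu^{-\gamma-\delta}\quad(\gamma<0,\ r_*<u\le1). \tag{B.6}$$

### B.2 Upper and lower bounds

*Proof of Theorem 4.1.* We have $\zeta(r)\le C\nu_0$ at every radius. Choose $\nu_0$ small enough that all estimates requiring small $\zeta$ apply, and that $\rho\le r_0/4$.

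**Collapse and upper bounds.** In cases (i) and (ii), sum Eq. (B.3) and use $Z_t\ge0$:

$$ch^2\,\mathbb E\sum_{t\ge0}\big(1+\ell(r_t)^2\big)H(r_t)\le V(2r_0).$$

Equations (B.5) and (B.6) give both upper bounds. The sum is finite almost surely, and $H$ is bounded away from zero on every interval $[u,\infty)$ with $u>0$. Hence $r_t\to0$.

**A general lower bound.** Apply Lemma 3.1 to a fixed smooth function supported in $[r_0/2,2r_0]$ and equal to one at $r_0$. Its corrected process is bounded, starts above $1/2$, and vanishes when $r_t<r_0/2$. The update always satisfies

$$r_{t+1}\le(1-h^2+|s_t|+|\phi_t|)\,r_t\le r_t+Ch. \tag{B.7}$$

The conditional increment of the corrected process is therefore at least $-Ch^2\mathbf 1\{r_t\ge r_0/4\}$. If $\mathcal T$ is finite almost surely, this process is eventually zero, and bounded convergence yields

$$h^2\,\mathbb E\mathcal T\ge c. \tag{B.8}$$

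This completes (i), and also (ii) when $\gamma=0$.

**The barrier for $\gamma>0$.** Choose a smooth $k_-$ that equals $\chi(p+a)-\delta$ near zero, equals $\chi p-\delta$ near infinity, and satisfies

$$k_-\le\chi(p+q_*)-2C_0\Omega/\sigma^2-\delta/2 .$$

Define $\widetilde H(1)=1$ and $r\widetilde H'/\widetilde H=1-k_-(r/\rho)-3r/(1+r)$. Then

$$\widetilde H(r)\asymp r^{\delta-\gamma}\ell(r)^{-\chi}(1+r)^{-3}. \tag{B.9}$$

In particular, $\widetilde H\le C$ on $[\rho,\infty)$, and $U(r)=\int_r^\infty\widetilde H(u)\,du/u$ is finite. As in Lemma B.1, $\|U\|_r\le C\widetilde H(r)$, and the corrected process satisfies $U(2r_t)\le\widetilde Z_t\le U(r_t/2)$.

Using $r\ell^2\le\ell$ in Eq. (5), we get

$$h^{-2}\mathbb E_t[\widetilde Z_{t+1}-\widetilde Z_t]\le\widetilde H\big[-\tfrac14\sigma^2\delta\ell^2+C\ell+1+C\zeta(1+\ell^2)\big]\le\widetilde H(-c\ell^2+C).$$

By Eq. (B.1), with a new constant $K$, the right side is at most $-c\widetilde H\ell^2+C\mathbf 1\{r_t\ge\rho\}$ whenever $r_t>Kr_*$. Let $t_*$ be the first time that $r_t\le Kr_*$. Since $\widetilde Z_0\le C$, every bounded stopping time $S\le t_*$ satisfies

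$$\mathbb E\widetilde Z_S+ch^2\,\mathbb E\sum_{t<S}\widetilde H(r_t)\ell(r_t)^2\le C+Ch^2\,\mathbb E\#\{t<S:r_t\ge\rho\}. \tag{B.10}$$

If $a>1$, collapse implies $t_*<\infty$ almost surely. Since $\ell\asymp1$ on $[2Kr_*,4Kr_*]$, we have $\widetilde Z_{t_*}\ge U(2Kr_*)\ge cr_*^{\delta-\gamma}$. Take $S=\min\{t_*,N\}$ and let $N\to\infty$. Fatou's lemma gives $cr_*^{\delta-\gamma}\le C+Ch^2\mathbb E\mathcal T$. Together with Eq. (B.8), this proves (ii).

If $a=1$, then $t_*=\infty$, and $\widetilde H\ell^2\ge c$ on $(0,1]$. Let $S$ be the time of the $n$th visit to $[\rho,\infty)$, truncated at $N$. Equation (B.10) bounds the expected number of steps below $\rho$ before $S$, uniformly in $N$. The $n$th visit therefore occurs almost surely, for every $n$. This proves (iii). □

## C IDENTIFYING THE LIMIT

We use the following classical facts. Equation (8) has a pathwise unique solution by the Yamada–Watanabe criterion. Its martingale problem is therefore well posed, also when stopped on leaving an interval (Ethier & Kurtz, 1986, Chapters 4–5). A squared Bessel process of dimension $n\in(0,2)$ started at $y$ first reaches zero at a time distributed as $y/(2\Xi)$, where $\Xi$ is Gamma with shape $1-n/2$ (Göing-Jaeschke & Yor, 2003).

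*Proof of Theorem 4.2.* **Tightness.** Apply Lemma 3.1 to $V(r)=r^2$, using $r\ell\le1$. The corrected process lies in $[r_t^2/2,2r_t^2]$, and $(1+Ch^2)^{-t}(1+Z_t)$ is a supermartingale. Hence

$$\mathbb P\Big(\max_{t\le T/h^2}r_t\ge R\Big)\le C_T/R^2 .$$

Now take $V(r)=\varphi(r^2)$ with $\varphi\in C_c^\infty([0,\infty))$. Then $\|V\|_r\le C\min\{r^2,1\}$. Thus $Z_t=\varphi(r_t^2)+O(h)$, its increments are $O(h)$, and their conditional means are $O(h^2)$. Aldous's criterion gives tightness on the time scale $h^{-2}$, and the vanishing jumps make every limit continuous. Choosing $\varphi(y)=y$ on $[0,R^2]$ and letting $R$ grow gives the same conclusions for the squared radius.

For each $u>0$, uniformly on $r\ge u$, we have $m\to1$ and $q_*,\Omega\to0$. On this set, $h^{-2}\mathbb E_t[Z_{t+1}-Z_t]-\mathcal L\varphi(r_t^2)\to0$ uniformly, where

$$\mathcal L\varphi(y)=2\sigma^2y\varphi''(y)+\big[(1+\chi p)\sigma^2-2y\big]\varphi'(y)$$

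is the generator of Eq. (8). It remains to control small radii.

**Reflection.** Let $\gamma>0$, and apply Eq. (B.10) with $S=\min\{t_*,\lceil T/h^2\rceil\}$. Its first term gives $\mathbb P(t_*\le T/h^2)\le C_Tr_*^{\gamma-\delta}$. By Eq. (B.9), $\widetilde H\ell^2\ge cu^{\delta-\gamma}$ for $Kr_*<r\le u\le1$. Its second term therefore gives

$$h^2\sum_{t<T/h^2}\mathbb P(r_t\le u)\le C_T\big(u^{\gamma-\delta}+r_*^{\gamma-\delta}\big).$$

The rescaled drift is bounded, so these steps contribute nothing when we first pass to the limit and then let $u\to0$. Every limit solves the martingale problem for $\mathcal L$ and hence has the law of $Y$.

**Absorption.** Let $\gamma<0$. Test functions supported in $(0,\infty)$ show that every limit has the law of $Y$ until it leaves any compact subinterval of $(0,\infty)$, and hence until its first zero. Fix $u\in(0,1/2]$ and $v>u$. Start the supermartingale of Lemma B.1 when the radius first falls below $u$. For small $\rho$, the maximal inequality and Eq. (B.6) give

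$$\mathbb P(r_{t_1}<u\text{ and }r_{t_2}>v\text{ for some }t_1<t_2)\le\frac{V(2u)}{V(v/2)}\le Cu^{-\gamma-\delta}v^{-\alpha}.$$

This event is open in path space, so the bound passes to each limit. Letting $u\to0$ and then $v\to0$ shows that the limit never leaves zero.

**Survival.** By Itô's formula and a time change, $Y_t$ has the law of the process $e^{-2t}Q\big(\sigma^2(e^{2t}-1)/2\big)$, where $Q$ is a squared Bessel process of dimension $1+\chi p$ started at $r_0^2$. The hitting-time law quoted above gives Eq. (9). □

## D STEPS THAT CAN OVERSHOOT THE FLOOR

*Proof of Proposition 4.3.* Theorem 4.1 covers $h/\rho\le\nu_0$, so assume $\nu_0\le h/\rho\le\nu_1$. Because $a>1$, we can fix $K\ge2$ such that, for small $\rho$, $\zeta(r)\le\zeta_0$ whenever $r\le2\rho/K$ or $r\ge K\rho/2$. Equation (B.3) holds in these two regions. The following three estimates hold conditionally on any history.

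**Entering.** From $r\le K\rho$, the cell reaches $r\le\rho/(8K)$ within a bounded number $n$ of steps with probability at least $c$.

To see this, write $\mathbf d_t=\beta\mathbf d_{t-1}-(1-\beta)\widehat{\mathbf g}_t$, where $\widehat{\mathbf g}_t$ is the cell's stochastic gradient. Fix a small $z>0$. The signal is $O(h)$ and the noise density is bounded below near zero. For small $\rho$, the gradient therefore lies within $z/2$ of any $\mathcal F_t$-measurable target of norm at most $3z/(1-\beta)$, with conditional probability bounded below.

First use target zero for a bounded number of steps, until $\|\mathbf d_{t-1}\|\le2z$. By Eq. (B.7), the radius is still $O(\rho)$. Then use the targets $(\beta\mathbf d_{t-1}+z\mathbf e_r)/(1-\beta)$. These give $\|\mathbf d_t+z\mathbf e_r\|\le z/2$, and in particular keep $\|\mathbf d_t\|\le2z$. While $\rho/(8K)<r_t\le C\rho$, we have $h\ell\asymp1$, with an upper bound independent of $z$. For small $z$, it follows that $-1/2\le s_t\le-c$. Thus $r_{t+1}\le(1-c+h^2)r_t$, and boundedly many such steps suffice.

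**Staying.** Start from $0<r\le\rho/(8K)$, since a zero cell has already collapsed. Initially $Z_t\le V(\rho/(4K))$. At the first exit above $\rho/K$, the radius is at most $2\rho/K$ and $Z_t\ge V(\rho/(2K))$. The probability of never exiting is thus at least

$$1-\frac{V(\rho/(4K))}{V(\rho/(2K))}\ge\frac{c\rho^\alpha}{V(\rho)},$$

because $H\asymp\rho^\alpha$ on $[\rho/(4K),\rho]$. On this event, summing Eq. (B.3) shows that $r_t\to0$ almost surely.

**Returning.** From $r>K\rho$, stop at the first time that $r_t\le K\rho$. Up to and including that time, $Z_t\ge V(K\rho/4)$. By Eqs. (B.3) and (B.5), the expected wait is at most

$$Ch^{-2}\big[V(2r)-V(K\rho/4)\big].$$

This is at most $Ch^{-2}V(2r_0)$ from the initial state, and at most $Ch^{-2}\rho^\alpha$ when $r=O(\rho)$.

**Combining the estimates.** After the initial wait, divide the trajectory into attempts starting from $r\le K\rho$. Each attempt allows $n$ steps for entering. If entering fails, the radius is $O(\rho)$ by Eq. (B.7), and we wait for it to return below $K\rho$. If entering succeeds, we wait for an exit above $\rho/K$; these steps do not count toward $\mathcal T$.

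Each attempt ends in permanent capture with conditional probability at least $c\rho^\alpha/V(\rho)$. Its conditional expected contribution to $\mathcal T$ is at most $n+Ch^{-2}\rho^\alpha\le Ch^{-2}\rho^\alpha$, since $h\le\nu_1\rho$. Capture therefore occurs almost surely, and

$$\mathbb E\mathcal T\le Ch^{-2}\big[V(2r_0)+V(\rho)\big]\le Ch^{-2}V(2r_0).$$

Equation (B.6) gives the upper bounds. The proof of Eq. (B.8) uses Lemma 3.1 only at radii at least $r_0/4$, so the lower bound in part (i) also remains valid. □
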